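# Gradients of Smooth Noisy Recurrent Networks Vanish or Explode on Every Attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

Bengio, Simard and Frasconi showed that gradients vanish when a recurrent network stores information in a contracting region, and asked what happens on other attractors. Later work decides the question when the Lyapunov exponents are non-zero. We remove all assumptions on the attractor and its exponents. Consider a system with additive noise whose dynamics are analytic, or continuously differentiable and almost everywhere non-singular. Almost surely, if the state remains bounded, then in every direction its derivative with respect to the initial state either decays exponentially or is unbounded. Moreover, the fraction of time that any singular value of this derivative spends in a fixed range $[1/K,K]$ tends to zero. For tanh networks with arbitrary weights, the probability of being in such a range at time $t$ is $O(t^{-1/2})$, uniformly over rescalings of the range, and this order is optimal.

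## 1 Introduction

A recurrent network carries information about its past inputs in a state $a_t$. Gradient descent can discover what should be carried only through the Jacobian $J_t=\partial a_t/\partial a_0$. Hochreiter [10] and Bengio, Simard and Frasconi [5] found that this matrix tends to become very small. The main result of [5], its Theorem 4, states that $J_t\to0$ if the state stays in a region around a hyperbolic attractor where every step is a contraction. That paper leaves open whether a similar obstruction exists for chaotic attractors.

The analysis has since been extended one type of dynamics at a time. Pascanu et al. [16] gave conditions on the weights, and Ribeiro et al. [17] considered periodic and chaotic attractors. The most complete classification we know is that of Mikhaeil, Monfared and Durstewitz [13]. They show that $J_t$ vanishes on stable cycles and explodes when a Lyapunov exponent is positive. For quasi-periodic attractors they obtain only sub-exponential bounds. Thus the case of a zero exponent is undecided, although it is the case a designer aims for. Park, Ságodi and Sokół [15] propose periodic and quasi-periodic attractors for just this reason: their gradients persist, even after a small change of the weights.

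Results on random dynamical systems show that degenerate exponents force an invariant structure [4, 12], and this principle has been applied to conservative maps with additive noise [8]. It serves to exclude zero exponents. In our setting zero exponents do occur, so a statement about $J_t$ itself is needed.

We consider three properties that one would like a smooth memory to have:

1. its state stays bounded;
2. it operates in the presence of additive noise, however small;
3. in at least one direction, its gradient neither vanishes nor explodes.

Our main result is that they are incompatible, in every dimension and on every attractor. Throughout, "explodes" means "is unbounded in $t$".

Section 2 gives an example showing what form such a theorem can take. Section 3 examines three natural attempts to preserve the gradient. Section 4 states the main theorem, and Section 5 treats two remedies and gives a finite-time bound. The proofs are in the Appendix.

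## 2 Minimal Example Illustrating the Problem

Consider one unit with $a_t=M(a_{t-1})+u_t$, where the $u_t$ are independent and uniform on $(-\pi,\pi)$, and

$$M(a)=\pm4\pi+w\sin a\quad\text{for }|a\mp4\pi|<7,\qquad 0<w\le3. \tag{1}$$

No noise sequence can move the state out of either interval. The sign of $a_t$ is therefore a bit that is stored forever.

Modulo $2\pi$, the states $a_1,a_2,\dots$ are independent and uniform. If $\cos a_0\neq0$, then $\log|J_t|$ is a random walk whose steps $\log|w\cos a_s|$ have mean $\log(w/2)$ and finite variance.

For $w<2$ the gradient vanishes. For $w>2$ it grows exponentially, so robust storage alone does not imply vanishing. For $w=2$ the walk is recurrent: $|J_t|$ is unbounded, yet it returns to $[1/2,2]$ infinitely often.

Hence a general theorem cannot replace "is unbounded" by "tends to infinity". Nor can it replace "a zero fraction of the time" by "finitely often".

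## 3 Simple Candidate Solutions

**A linear self-loop.** The map $M(a)=a$, which underlies the memory cell of [11], has $J_t=1$. With noise, its state is a random walk and is unbounded.

**An invariant circle.** Let $M(a)=e^{i\alpha}a/|a|$ on $\mathbf C\setminus\{0\}$. Without noise, $\|J_t\|$ is constant for $t\geq1$. Now add noise that is uniform on a disk of radius less than 1. A phase perturbation is multiplied at each step by an independent copy of $\mathrm{Re}\,(1+u)^{-1}$. This factor is positive, non-constant and of mean 1. Its logarithm has negative mean, so the gradient vanishes exponentially. This is the known synchronization of oscillators by noise [18].

**A fold.** Let $M(a)=5/2+|a-3|$ on $(2,4)$, extended as an odd function, with noise uniform on $(-1/2,1/2)$. This unit stores a bit forever, and $|J_t|=1$ almost surely if $|a_0|\ne3$. Folds are a known way to preserve gradient norms [1]. The example shows that a single kink in each interval can defeat the theorem below.

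## 4 Latching with Arbitrary Attractors

We study the system

$$a_t=z_t+u_t,\qquad z_t=M_{x_t}(a_{t-1}). \tag{2}$$

The input letters $x_t$ are independent and identically distributed (i.i.d.) in a finite alphabet, each letter having positive probability. A one-letter alphabet gives the additive model of [5].

The noise vectors $u_t\in\mathbf R^n$ are i.i.d. and independent of the letters, with a lower semicontinuous density $p$. Gaussian noise and uniform noise on an open ball are examples. We write $B$ for the open set $\{p>0\}$.

The maps $M_x$ are defined on an open set $U\subset\mathbf R^n$ with $M_x(U)+B\subset U$, and $a_0\in U$ is arbitrary. We put

$$J_{s,t}=\frac{\partial a_t}{\partial a_s}=M'_{x_t}(a_{t-1})\cdots M'_{x_{s+1}}(a_s),\qquad J_t=J_{0,t}.$$

### 4.1 Analysis

**Definition 1** *The system is* smooth *if at least one of the following holds:*

- *(A) $U$ is connected and every $M_x$ is real analytic;*
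- *(N) every $M_x$ is $C^1$, and $\det M_x'\ne0$ almost everywhere.*

Condition (A) covers all networks built from sums, products, tanh, logistic and softplus units. The weights are arbitrary, and may be sparse or of low rank.

**Definition 2** *A trajectory is* confined *if $\sup_t\|z_t\|<\infty$.*

For bounded noise this means that the state is bounded. For bounded maps, such as $W\tanh(a)$, it always holds.

**Definition 3** *A* path *with* word *$x_1\cdots x_m$, $m\ge1$, is a sequence $a_0,\dots,a_m$ with $a_i\in M_{x_i}(a_{i-1})+B$. A* trap *is a non-empty open set $O\subset U$ such that every $M_x(O)$ is bounded and, for each $a\in O$, the endpoints of the paths from $a$ form exactly $O$.*

A system with two traps stores a bit robustly. Nothing is assumed about the motion inside a trap. Decompositions of the following kind are standard for random maps (compare [3]).

**Theorem 1** *Let the $M_x$ be continuous. There are at most countably many traps, and almost every confined trajectory enters one of them.*

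Proof: in the Appendix.

We use one deep result on products of random matrices. If $\mu$ is a probability law on a group acting on a space, a probability measure $\nu$ on that space is *$\mu$-stationary* if $\nu=\int g_*\nu\,d\mu(g)$.

**Theorem 2 (Benoist and Quint)** *Let $\mu$ be a probability law on $GL_d(\mathbf R)$, and let $G$ be the Zariski closure of the group generated by its support. Suppose $G$ is reductive, as it is when it acts irreducibly on $\mathbf R^d$. Then every ergodic $\mu$-stationary measure on the projective space of a rational representation of $G$ is carried by a compact $G$-orbit.*

Proof: see [6, Theorem 1.7 and Proposition 5.5], which need no moment condition, and the account in [2].

The next result is where boundedness and differentiability meet. It says that the noise can always be steered so that a given error signal becomes summable.

**Theorem 3** *Let the $M_x$ be $C^1$, and let $O$ be a trap on which $\|M_x\|\le R$ for all $x$, with $R>0$. Let $\Delta\subset B$ be a closed ball of radius $\varepsilon$. For every $a_0\in O$, every word of length $t\ge2$ and every $w\in\mathbf R^n$, there are $u_1,\dots,u_{t-1}\in\Delta$ such that*

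$$\sum_{s=1}^{t-1}\|w^TJ_{s,t}\|\le \frac{3R\|w\|}{\varepsilon}. \tag{3}$$

Proof: in the Appendix.

Theorem 3 concerns one exceptional noise sequence. Our main task is to pass from it to almost all sequences. We show that if a gradient persisted under typical noise, then some error signal would persist under *every* noise sequence, contradicting (3). This yields the main result.

**Theorem 4** *Let the system be smooth. For almost every confined trajectory, both of the following hold.*

*(i) There is $\gamma>0$, depending only on the system and the trap entered, such that for every $v\in\mathbf R^n$,*

$$\text{either}\quad\|J_tv\|=O(e^{-\gamma t})\quad\text{or}\quad\sup_t\|J_tv\|=\infty .$$

*(ii) For every $K\geq1$,*

$$\lim_{T\to\infty}\frac1T\,\#\{t\le T:\ J_t\text{ has a singular value in }[1/K,K]\}=0 .$$

Proof: in the Appendix.

In particular, *if $\|J_t\|$ is bounded, then it tends to zero exponentially*. For noisy inputs, the contraction hypothesis of [5] can thus be replaced by the absence of explosion, a condition that is also necessary.

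Statement (i) holds for all $v$ at once, so $v$ may be chosen after the noise has been seen. Statement (ii) covers all singular values. They therefore also exclude a well-behaved direction lying between the expanding and contracting directions of a chaotic attractor. This answers the question of [5] in the form that example (1) allows.

### 4.2 Consequence for the Weight Gradient

For a cost $C_t$ and weights $W$, the chain rule gives

$$\frac{\partial C_t}{\partial W}=\sum_{s\le t}\frac{\partial C_t}{\partial a_t}\,J_{s,t}\,\frac{\partial^+a_s}{\partial W}, \tag{4}$$

where $\partial^+$ holds $a_{s-1}$ fixed. Suppose that a smooth system is in a stationary regime and is almost surely confined. Then $J_{s,t}$ has the law of $J_{t-s}$.

By Theorem 4(ii) and bounded convergence, the expected fraction of the indices $s\le t$ for which $J_{s,t}$ has a singular value in $[1/K,K]$ tends to zero. In nearly all terms of (4), every principal component of the error is therefore amplified or attenuated by a factor greater than $K$.

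## 5 Possible Remedies

### 5.1 Gating

Take a long short-term memory network [11] with logistic forget gates and no peephole connections. Add bounded noise, as in (2), to its cells and hidden units.

The hidden units are bounded, so the forget gates stay below some constant less than 1. Hence the cells are bounded too. Condition (A) holds, and Theorem 4 applies for every choice of weights. Gating may postpone the effect for a very long time, which is valuable in practice, but it cannot remove it.

### 5.2 Rescaling by the Time Lag

One might instead multiply each term of (4) by a prescribed factor depending on the lag. For the standard network this also fails, and we can say how fast.

**Theorem 5** *Let $a_t=W\tanh(a_{t-1})+b_t+u_t$, with any matrix $W$, any deterministic inputs $b_t$, and noise as in Section 4. Let $f(a,J)\ge0$ be a Borel function with $f(a,\lambda J)=\lambda f(a,J)$ for $\lambda>0$. There is a constant $C$, depending only on $W$ and $p$, such that for all $t\ge1$ and $K\ge1$,*

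$$\sup_{y>0}\ P\big(y\le f(a_t,J_t)\le Ky\big)\le \frac{C(1+\log K)}{\sqrt t}. \tag{5}$$

*The order $t^{-1/2}$ cannot be improved, even for one unit.*

Proof: in the Appendix.

One may take for $f$ any singular value of $J_t$, the modulus of any entry, or the norm of the gradient of a cost $C_t(a_t)$ with respect to $a_0$.

## 6 Conclusion

Under additive noise, a smooth system with bounded state has no direction in which the gradient stays of moderate size. Oscillation, chaos and tuning to a zero Lyapunov exponent do not change this. The examples of Section 3 show that boundedness, noise and smoothness are each needed.

The results concern the gradient along individual trajectories, and they do not say that a task of a given finite length cannot be learned. Two questions remain open. One is whether Theorem 4 holds for all $C^1$ maps, including those satisfying neither (A) nor (N). The other is whether a rate like (5) holds for every smooth system.

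## Appendix

Since $B$ is open, $\overline S+B=S+B$ for every set $S$. For the same reason, being a path with a given word is an open condition on the states.

### Proof of Theorem 1

Consider open balls $D,D'$ with rational centers and radii such that $\inf_{z\in D'}P(z+u_1\in D)>0$. By the conditional Borel–Cantelli lemma, the following holds almost surely for all such pairs and all letters $x$: if $z_t\in D'$ infinitely often, then infinitely often both $a_t\in D$ and $x_{t+1}=x$.

Take a confined trajectory with this property and with all $u_t\in B$. Let $Z$ be the non-empty compact set of limit points of $(z_t)$, and let $O=Z+B$, an open subset of $U$.

Let $a=z+u\in O$ with $z\in Z$ and $u\in B$. Any rational ball $D\ni a$ can be paired with a small ball $D'\ni z$. So every neighborhood of $a$ is visited infinitely often, followed by any prescribed letter $x$. By continuity, $M_x(a)\in Z$. Thus the sets $M_x(O)$ are bounded, and paths from $O$ stay in $O$.

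Let $O'\subset O$ be the set of endpoints of the paths from some $a\in O$. It is open and non-empty, so the trajectory enters it, and then never leaves it. Hence $Z$ lies in the closure of $\bigcup_xM_x(O')$, and

$$O=Z+B\subset\bigcup_xM_x(O')+B\subset O'.$$

So $O$ is a trap. Finally, two traps that meet are equal, and a family of disjoint non-empty open sets is countable. $\square$

### Proof of Theorem 3

We use a penalty argument in the manner of Ekeland [9]. Assume $\|w\|=1$ and let $\bar u$ be the center of $\Delta$. The function $\Phi(u_1,\dots,u_{t-1})=w^Tz_t$ is $C^1$, with $|\Phi|\le R$ and $\partial\Phi/\partial u_s=w^TJ_{s,t}$. Maximize

$$\Phi(u)-\frac{3R}{\varepsilon}\max_s\|u_s-\bar u\|$$

over $\Delta^{t-1}$. The value is at least $-R$ at the center and at most $-2R$ on the boundary, so the maximum is attained in the interior.

At the maximizer, move each $u_s$ by a small distance $\delta$ along its own gradient. Then $\Phi$ increases by $\delta\sum_s\|w^TJ_{s,t}\|+o(\delta)$, while the penalty increases by at most $3R\delta/\varepsilon$. Letting $\delta\to0$ gives (3). $\square$

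### Reduction to Independent Invertible Matrices

By Theorem 1 and the strong Markov property, it suffices to prove Theorem 4 conditionally on the trajectory up to its entry into a fixed trap $O$.

For a word $\alpha$ of length $m$, let $J_\alpha(a_0,\dots,a_{m-1})$ be the corresponding product of derivatives, defined on all of $U^m$. Set

$$r=\min_\alpha\ \max_{U^{|\alpha|}}\ \operatorname{rank}J_\alpha .$$

Under (N), $r=n$. Under either hypothesis, $J_\alpha$ has its maximal rank outside a null set. Given the letters, the states after time 0 have a joint density. Hence, almost surely,

$$\operatorname{rank}J_{s,t}\ge r\qquad\text{for all }1\le s\le t. \tag{6}$$

If $r=0$, a word with $J_\alpha\equiv0$ eventually occurs and Theorem 4 is immediate. We assume $r\ge1$.

**Lemma 1** *There are $N\ge0$, a path $c_{-1},c_0,\dots,c_N$ in $O$ whose word is a letter $x_*$ followed by a word $\omega$ of length $N$, open balls $D_i\subset O$ around the $c_i$, and a law $\rho$ with bounded density on $D_0\times\dots\times D_{N-1}$, such that:*

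*(a) with the prescribed letters, the transition densities from $D_{i-1}$ to $D_i$ are bounded below by a positive constant;*

*(b) under $\rho$, $J_\omega$ has the law of $Y\tilde Y$, where $Y$ and $\tilde Y$ are independent random matrices of sizes $n\times r$ and $r\times n$.*

*Proof.* Property (a) holds for small enough balls around any path, by lower semicontinuity of $p$. Under (N), take $N=0$ and $Y=\tilde Y=I$.

Under (A), let $\omega$ consist of $n^2+1$ copies of a word attaining the minimum $r$. This divides the arguments of $J_\omega$ into $n^2+1$ blocks. Consider the open set of tuples in $O^N$ that are the first $N$ states of a path with word $\omega$. Choose in it a point $c=(c_0,\dots,c_{N-1})$ at which the differential of the map $J_\omega$, with values in $\mathbf R^{n^2}$, has its greatest rank $d\le n^2$. Add a predecessor $c_{-1}$ and a successor $c_N$ in $O$, and choose the balls.

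Select $d$ scalar coordinates whose partial derivatives at $c$ are linearly independent. Some block contains none of them. Freeze that block at its value in $c$. Its product of derivatives has rank at most $r$, so it factors as $V_0W_0$, with sizes $n\times r$ and $r\times n$.

Draw the other states independently and uniformly from very small balls around the $c_i$. Then $J_\omega=(A_+V_0)(W_0A_-)$, where the products $A_+$ and $A_-$ of the later and earlier blocks are independent. Call the law of this matrix $\lambda$. It has the form required in (b).

By the constant rank theorem, $J_\omega$ maps a neighborhood $\Omega\subset D_0\times\dots\times D_{N-1}$ of $c$ submersively onto a $d$-dimensional manifold. So the image $\lambda_0$ of the uniform law on $\Omega$ has a density on that manifold which is bounded below near $J_\omega(c)$.

The frozen map is a submersion at $c$ into the same manifold. If its balls are small enough, $\lambda$ has a bounded density supported where the density of $\lambda_0$ is bounded below. Thus $h=d\lambda/d\lambda_0$ is bounded. Take for $\rho$ the uniform law on $\Omega$ weighted by $h\circ J_\omega$. $\square$

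We now apply the splitting technique for Markov chains [14]. Let $\pi$ be the law on $N+1$ consecutive letters and states under which the letters are $x_*\omega$ and the states have law $\rho\otimes\mathrm{Unif}(D_N)$. By Lemma 1 there is $\delta\in(0,1)$ such that, from every state in $D_{-1}$, the law of the next $N+1$ steps dominates $\delta\pi$.

Generate the process as follows. Whenever the state is in $D_{-1}$ and no trial is in progress, toss a fair coin to choose between an ordinary step and a *trial*. A trial succeeds with probability $\delta$, in which case its $N+1$ steps are drawn from $\pi$. Otherwise they are drawn from the normalized remainder. The law of the process is unchanged.

Let $T_0<T_1<\cdots$ be the times at which successful trials end. The waiting times have finite mean, for the following reason. Let $Z$ be the compact closure of $\bigcup_xM_x(O)$, so that $Z+B\subset O$. For each $z\in Z$ there is $m$ with $P(a_m\in D_{-1}\mid z_1=z)>0$. By Fatou's lemma this probability is lower semicontinuous in $z$. By compactness, $D_{-1}$ is reached from anywhere in $O$ within a bounded time, with probability bounded below. The waiting times therefore have geometric tails.

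The state $a_{T_k}$ is uniform on $D_N$ and independent of what precedes it. So the *cycles*, consisting for $k\ge1$ of the pairs $(a_{t-1},x_t)$ with $T_{k-1}<t\le T_k$, are i.i.d. Within a cycle, the last $N$ factors of the Jacobian are independent of the product $X_k$ of the earlier ones. By Lemma 1(b), after enlarging each cycle with extra randomness, we have

$$J_{T_{k-1},T_k}=Y_k\tilde Y_kX_k ,$$

where all the $X_k$, $Y_k$ and $\tilde Y_k$ are independent. Hence the $r\times r$ matrices

$$H_k=\tilde Y_{k+1}X_{k+1}Y_k,\qquad k\ge1,$$

are i.i.d. For $k\geq 1$ and $T_k\le t<T_{k+1}$,

$$J_t=L_t\,H_{k-1}\cdots H_1\,A,\qquad L_t=J_{T_k,t}Y_k,\qquad A=\tilde Y_1X_1J_{T_0}. \tag{7}$$

The matrix $A$ is independent of the $H_k$. Applying (6) to $J_{T_0,t}$ shows that almost surely every $H_k$ is invertible and every $L_t$ has rank $r$.

Let $\mu$ be the law of $H_1$. Let $G\subset GL_r(\mathbf R)$ be the Zariski closure of the group generated by its support.

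### Every Error Signal Can Be Contracted

**Lemma 2** *For every $w\in\mathbf R^r$, $\inf_{g\in G}\|w^Tg\|=0$.*

*Proof.* Suppose that $\|w^Tg\|\ge\eta>0$ for all $g\in G$.

Call a path *complete* if it starts in $D_N$ and its last step leaves from $D_{-1}$ with the letter $x_*$. Because of the fair coins, a cycle can follow the word of any complete path, stay arbitrarily close to it, and begin its first trial at the last step, with success. This has positive probability, and $X_k$ is then the Jacobian of the path followed.

*Case (A).* By independence and Fubini's theorem, there are fixed matrices $y,\tilde y$ such that $\tilde yX_1y\in G$ almost surely. Let $\alpha$ be the word of a complete path. Then $\tilde yJ_\alpha y\in G$ on a set of positive measure in the connected open set $U^{|\alpha|}$.

By analyticity, every polynomial vanishing on $G$ vanishes identically on $\tilde yJ_\alpha y$, while the determinant of this matrix is non-zero on a dense set. So $\tilde yJ_\alpha y\in G$ on a dense set, and by continuity

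$$\|w^T\tilde y\,J_\alpha\|\ge \eta/\|y\|\quad\text{everywhere on }U^{|\alpha|}. \tag{8}$$

Let $\sigma$ be the word of a path from $c_N$ to itself, and $\beta$ the word of a complete path from $c_N$. Every $\sigma^j\beta$ is then the word of a complete path. Apply Theorem 3 to the word $\sigma^k\beta$ and the vector $\tilde y^Tw$. By (8), at least $k$ terms of (3) are at least $\eta/\|y\|$. This is impossible for large $k$.

*Case (N).* Here $H_k=X_{k+1}$, so every invertible Jacobian of a complete path lies in the support of $\mu$, hence in $G$. Let $U^*$ be the open dense set where all the $M_x'$ are invertible. Call a path *regular* if its Jacobian is invertible. Any path can be made regular by moving its states slightly into $U^*$. Its endpoint need not move, nor its start if that is already in $U^*$.

Fix $c\in D_0\cap U^*$. For $b\in O$, let $S(b)$ be the non-empty set of Jacobians of regular paths from $c$ to $b$. The Jacobian of a path does not depend on its endpoint. So each element of $S(b)$ belongs to $S(b')$ for all $b'$ near $b$.

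Given $h,h'\in S(b)$, choose $b'\in U^*$ near $b$ with $h,h'\in S(b')$. Extend the two paths to complete paths by a common regular path from $b'$, with Jacobian $F$. Then $Fh$ and $Fh'$ are in $G$, so $h^{-1}h'\in G$.

Thus $S(b)G$ is a single coset, and it is locally constant in $b$. It therefore equals a fixed coset $h_\Gamma G$ on each connected component $\Gamma$ of $O$. If a regular path from $\Gamma$ to $\Gamma'$ has Jacobian $J$, concatenation gives $h_{\Gamma'}^{-1}Jh_\Gamma\in G$. By continuity, every path from $\Gamma$ to $\Gamma'$ satisfies

$$\|w^Th_{\Gamma'}^{-1}J\|\ge \eta/\|h_\Gamma\|. \tag{9}$$

Now start at $c$, repeat one letter, and let the noise range over a closed ball $\Delta\subset B$. For each $s\ge1$ the possible values of $a_s$ form a connected set, so they lie in one component $\Gamma_s$. This component contains a translate $z+\Delta$ with $z$ in the bounded set $Z$. By a volume count, only finitely many distinct components occur among the $\Gamma_s$.

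Apply Theorem 3 to the row vector $w^Th_{\Gamma_t}^{-1}$. The right side of (3) is bounded in $t$. By (9), the left side grows at least linearly in $t$. This is a contradiction. $\square$

### Limits of Ellipsoids

A *form* on a $d$-dimensional Euclidean space $V$ is a function $q$ that is a non-negative quadratic form on some subspace $F$ and equals $\infty$ outside $F$. It has an orthonormal eigenbasis $(e_i)$, with eigenvalues $\lambda_i\in[0,\infty]$. We call it *trivial* if it takes only the values $0$ and $\infty$. Invertible maps act by $g\cdot q=q\circ g^{-1}$.

We identify $q$ with the $d$-dimensional subspace

$$\Lambda(q)=\{(v,w)\in F\times V^*:\ w|_F=q(v,\cdot)\}\subset V\oplus V^*,$$

where $q(\cdot,\cdot)$ is the associated bilinear form on $F$. This subspace is spanned by the vectors $(\cos\theta_i\,e_i,\ \sin\theta_i\,e_i^*)$ with $\tan\theta_i=\lambda_i$.

The forms thus make up a compact subset of a Grassmannian, being a continuous image of $O(d)\times[0,\pi/2]^d$. The ordered eigenvalues are continuous, because the $\cos\theta_i$ are the singular values of the projection of $\Lambda(q)$ to $V$. Also $\Lambda(g\cdot q)=(g\oplus g^{-T})\Lambda(q)$. The Plücker embedding therefore places the forms equivariantly in the projective space of $\bigwedge^d(V\oplus V^*)$.

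**Lemma 3** *Let $\mu'$ be the law of $H_1$ or of $H_1^{-1}$. Every $\mu'$-stationary measure on the forms on $\mathbf R^r$ is carried by the trivial forms.*

*Proof.* Both laws give the same group $G$. Suppose that some stationary measure gives positive mass to the non-trivial forms.

For a $G$-invariant subspace $V_1$, a form $q$ has a restriction to $V_1$ and a quotient form $\bar q(v+V_1)=\inf_{v_1\in V_1}q(v+v_1)$. Both operations are Borel and commute with $G$. If $0<q(v)<\infty$ and the restriction is trivial, then each $q(v+v_1)$ equals $q(v)$ or $\infty$, so the quotient is non-trivial. Hence one of the two image measures gives positive mass to non-trivial forms.

By induction on the dimension, we obtain such a stationary measure on a subquotient $V=V_2/V_1$ on which $G$ acts irreducibly. We may take it to be ergodic. By Theorem 2, some non-trivial form $q$ on $V$ has a compact orbit under a group containing the image of $G$.

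Along this orbit the numbers of zero and of infinite eigenvalues are constant. By compactness, the positive eigenvalues are bounded below by some $\eta>0$.

Choose $(v,w)\in\Lambda(q)$ with $w(v)=q(v)=1$. For $g\in G$, the pair $(v',w')=(gv,\ w\circ g^{-1})$ lies in $\Lambda(g\cdot q)$. In the eigenbasis of $g\cdot q$,

$$1=w'(v')=\sum_{0<\lambda_i<\infty}\frac{(w_i')^2}{\lambda_i}\le\frac{\|w'\|^2}{\eta}.$$

So the $G$-orbit of $w$ is bounded away from zero. Pull $w$ back to $V_2$ and extend it linearly to $\mathbf R^r$. Restricting to $V_2$ shows that the orbit of the extension is also bounded away from zero. This contradicts Lemma 2. $\square$

### Proof of Theorem 4

**(i)** Define the following quantities, with values in $[0,\infty]$:

$$|v|_k=\sup_{t\ge T_k}\|J_{T_k,t}v\|,\qquad \ell_k(v)=\limsup_{t\to\infty}\|J_{T_k,t}v\|.$$

Both depend only on the cycles $k+1,k+2,\dots$.

For $k\geq1$, the function $\ell_k\circ Y_k$ on $\mathbf R^r$ is finite on a subspace $F$ and zero on a subspace $F_0$, and it induces a norm on $F/F_0$. The unique ellipsoid of largest volume in the unit ball of this norm (John's ellipsoid) defines a quadratic form on $F/F_0$, hence a form $q_k$ on $\mathbf R^r$. This construction commutes with invertible linear maps. The form $q_k$ is trivial exactly when $F=F_0$.

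Since $\ell_k\circ Y_k=\ell_{k+1}\circ Y_{k+1}\circ H_k$, we have $q_k=H_k^{-1}\cdot q_{k+1}$. The form $q_{k+1}$ depends only on $Y_{k+1}$ and the cycles $k+2,k+3,\dots$, so it is independent of $H_k$. It also has the same law as $q_k$. That law is therefore stationary for $H_1^{-1}$, and by Lemma 3, $q_1$ is almost surely trivial. It follows that

$$\ell_0=\ell_1\circ Y_1\tilde Y_1X_1$$

takes only the values $0$ and $\infty$. In other words, every bounded gradient tends to zero.

It remains to obtain the rate. Give the subspace $E_k=\{v:|v|_k<\infty\}$ the norm $|\cdot|_k$. For $j\le k$, the matrix $J_{T_j,T_k}$ maps $E_j$ into $E_k$, with operator norm $\phi_{j,k}\le1$. For $v\in E_0$,

$$|J_{T_0,T_k}v|_k=\sup_{t\ge T_k}\|J_{T_0,t}v\|\longrightarrow\ell_0(v)=0 .$$

As $E_0$ has finite dimension, $\phi_{0,k}\to0$ almost surely. Fix $m$ with $P(\phi_{0,m}\le1/2)\ge1/2$.

The sequence $(\phi_{jm,(j+1)m})_j$ is stationary and ergodic, being obtained by shifting a fixed function of the i.i.d. cycles. By the ergodic theorem and submultiplicativity, $\phi_{0,jm}\le2^{-j/3}$ for all large $j$. Hence

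$$\|J_{T_0,t}v\|\le2^{-j/3}|v|_0\qquad\text{for }v\in E_0,\ t\ge T_{jm}.$$

Since $T_k/k\to\tau=E(T_1-T_0)<\infty$, this gives decay with $\gamma=(\log2)/(4m\tau)$. Finally, if $J_tv$ is bounded, then $J_{T_0}v\in E_0$. This proves (i).

**(ii)** For a matrix $S$ with $r$ rows, let $q_S(v)=\inf\{\|\xi\|^2:S\xi=v\}$. This is a form whose finite eigenvalues are the inverse squares of the non-zero singular values of $S$. Moreover $q_{gS}=g\cdot q_S$.

So the forms of the matrices $S_k=H_{k-1}\cdots H_1A$ make up a Feller Markov chain on a compact metric space. For such a chain, almost surely every limit point of the empirical measures is stationary (Breiman [7]).

For $K'\ge1$, the set of forms having an eigenvalue in $[K'^{-2},K'^2]$ is closed. By Lemma 3 it has mass zero under every stationary measure. Hence, almost surely and for every $K'$,

$$\frac1m\,\#\{k\le m:\ S_k\text{ has a singular value in }[1/K',K']\}\to0. \tag{10}$$

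Let $\kappa_k$ be the maximum of $T_{k+1}-T_k$ and of the $r$ singular values of $L_t$ and their inverses, over $T_k\le t<T_{k+1}$. It is finite, and it is a fixed function of the cycles $k$ and $k+1$.

Call $t$ *moderate* if $J_t$ has a singular value in $[1/K,K]$. Fix $\kappa\geq1$. If $t\in[T_k,T_{k+1})$ is moderate and $\kappa_k\le\kappa$, then by (7) the index $k$ is counted in (10) with $K'=K\kappa$. The number of moderate times in $[T_1,T_{m+1})$ is thus at most

$$o(m)+\sum_{k\le m}(T_{k+1}-T_k)\,\mathbf 1\{\kappa_k>\kappa\}.$$

Since $T_m\ge m$, the ergodic theorem bounds the upper density of moderate times by $E[(T_2-T_1)\mathbf 1\{\kappa_1>\kappa\}]$. This tends to zero as $\kappa\to\infty$. $\square$

### Proof of Theorem 5

As in proofs of the Kolmogorov–Rogozin inequality, we split off independent components. Here they are scalar factors of $J_t$.

Choose $\eta,\varepsilon>0$ and $\bar u$ such that $p\ge\eta$ on $\bar u+[-\varepsilon,\varepsilon]^n$. With $\|W\|_\infty$ the largest absolute row sum, put

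$$\delta=\frac{\varepsilon}{4(1+\|W\|_\infty)},\qquad h=\delta\tanh(\varepsilon/4),\qquad\theta=\eta^2(h\varepsilon)^n .$$

Fix an odd $s<t$ and condition on the trajectory up to time $s-1$. Obtain a point $c$ by moving each coordinate of $W\tanh(a_{s-1})+b_s+\bar u$ away from zero by $\varepsilon/2$. The pair $(a_s,a_{s+1})$ then has density at least $\eta^2$ on $D\times D'$, where

$$D=c+[-\delta,\delta]^n,\qquad D'=W\tanh(c)+b_{s+1}+\bar u+[-\varepsilon/2,\varepsilon/2]^n .$$

Let $\psi=\log\tanh'$, applied to each coordinate. On $D$, each coordinate satisfies $2\tanh(\varepsilon/4)\le|\psi'|\le2$. So $(\psi(a_s),a_{s+1})$, restricted to the event $a_s\in D$, has density at least $2^{-n}\eta^2$ on $(\psi(c)+[-2h,2h]^n)\times D'$.

Its law therefore dominates $\theta$ times the law of

$$\big(\psi(c)+\zeta+\xi\,(1,\dots,1),\ a'\big),$$

where $\zeta$, $\xi$ and $a'$ are independent and uniform on $[-h,h]^n$, $[-h,h]$ and $D'$ respectively.

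For each odd $s<t$, toss an independent coin with success probability $\theta$. Draw the pair from this law on success, and from the normalized remainder otherwise. On success, the factor of $J_t$ evaluated at $a_s$ is

$$e^{\xi}\,W\,\mathrm{diag}\big(e^{\psi(c)+\zeta}\big),$$

and no state after $a_s$ depends on $\xi$.

Given the coins, with $m$ successes, we thus have $f(a_t,J_t)=e^S\tilde f$. Here $S$ is a sum of $m$ independent uniform variables on $[-h,h]$, independent of $\tilde f$. For $m\ge1$ the density of $S$ is at most $C_0/(h\sqrt m)$ with $C_0$ absolute, by Fourier inversion. So the conditional probability of the event in (5) is at most $C_1(1+\log K)/\sqrt{m+1}$, where $C_1$ depends only on $h$.

Since $m$ is binomial with parameters $\lfloor t/2\rfloor$ and $\theta$,

$$E\,(m+1)^{-1/2}\le\big(E\,(m+1)^{-1}\big)^{1/2}\le\sqrt{2/(\theta t)} .$$

This proves (5).

For optimality, take $n=1$, $W=1/2$, $b_t=0$ and standard Gaussian noise. The function $\log J_t=\sum_{s<t}(\psi(a_s)-\log2)$ is 4-Lipschitz in each $u_s$. By the Efron–Stein inequality its variance is at most $16t$. It therefore lies within $8\sqrt t$ of its mean with probability at least $3/4$. Some interval of length 1 then carries probability at least $3/(64\sqrt t+4)$, which is the required lower bound for $K=e$. $\square$

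## References

[1] C. Anil, J. Lucas and R. Grosse, "Sorting out Lipschitz function approximation," *International Conference on Machine Learning*, 2019.

[2] R. Aoun and C. Sert, "Stationary probability measures on projective spaces 2: the critical case," arXiv:2305.02879, 2023.

[3] V. Araújo, "Attractors and time averages for random maps," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, vol. 17, 2000.

[4] P. Baxendale, "Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms," *Probability Theory and Related Fields*, vol. 81, 1989.

[5] Y. Bengio, P. Simard and P. Frasconi, "Learning long-term dependencies with gradient descent is difficult," *IEEE Transactions on Neural Networks*, vol. 5, 1994.

[6] Y. Benoist and J.-F. Quint, "Random walks on projective spaces," *Compositio Mathematica*, vol. 150, 2014.

[7] L. Breiman, "The strong law of large numbers for a class of Markov chains," *Annals of Mathematical Statistics*, vol. 31, 1960.

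[8] G. Del Magno, J. Lopes Dias and J. P. Gaivão, "Lyapunov exponents and rigidity in random billiards and standard maps," arXiv:2601.08814, 2026.

[9] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, 1974.

[10] S. Hochreiter, "Untersuchungen zu dynamischen neuronalen Netzen," Diploma thesis, Technische Universität München, 1991.

[11] S. Hochreiter and J. Schmidhuber, "Long short-term memory," *Neural Computation*, vol. 9, 1997.

[12] F. Ledrappier, "Positivity of the exponent for stationary sequences of matrices," in *Lyapunov Exponents*, Lecture Notes in Mathematics 1186, Springer, 1986.

[13] J. M. Mikhaeil, Z. Monfared and D. Durstewitz, "On the difficulty of learning chaotic dynamics with RNNs," *Advances in Neural Information Processing Systems 35*, 2022.

[14] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 43, 1978.

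[15] I. M. Park, Á. Ságodi and P. A. Sokół, "Persistent learning signals and working memory without continuous attractors," arXiv:2308.12585, 2023.

[16] R. Pascanu, T. Mikolov and Y. Bengio, "On the difficulty of training recurrent neural networks," *International Conference on Machine Learning*, 2013.

[17] A. H. Ribeiro, K. Tiels, L. A. Aguirre and T. B. Schön, "Beyond exploding and vanishing gradients: analysing RNN training using attractors and smoothness," *International Conference on Artificial Intelligence and Statistics*, 2020.

[18] J. Teramae and D. Tanaka, "Robustness of the noise-induced phase synchronization in a general class of limit cycle oscillators," *Physical Review Letters*, vol. 93, 2004.
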